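# Approximation Algorithms for Claims Trading without Overpayment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank in distress can raise liquidity by selling some of its claims. Hoefer, Ventre and Wilhelmi (STACS 2024) formalized this operation for Eisenberg–Noe networks with monotone payment functions, maximal clearing and no default costs. The task is to choose a set of claims and a price that help a creditor $v$ as much as possible without harming a buyer $w$. Their main result is a bicriteria FPTAS with two errors. The price may exceed the face value of the claims by a factor $1+\varepsilon$, and the assets of $v$ may miss the optimum by an additive $\delta$. We study when these errors can be avoided.

For proportional payments, we give an FPTAS in the usual sense. The price never exceeds the face value, and every bank obtains a $(1-\varepsilon)$-fraction of its optimal improvement. Given an efficient clearing oracle, this extends to networks whose total distortion from proportional payments is polynomially bounded. It extends to all monotone payment functions if the objective is the net liquidity that $v$ receives. Throughout, the oracle must also accept one auxiliary bank that ranks its edges.

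In contrast, fix any non-proportional payment function that can be evaluated exactly in polynomial time. If the $n$ banks may use scaled copies of it, then the optimal improvement without overpayment is NP-hard to approximate within $n^{1-\gamma}$, for every constant $\gamma\in(0,1)$. Finally, if overpayment by a factor $1+\varepsilon$ is accepted, we remove the error $\delta$ for all monotone payment functions with an efficient clearing oracle. For $m$ tradable claims, an expected number of $O(m)$ oracle calls suffices.

## 1 Introduction

The default of a bank reduces the assets of its creditors, which may then default themselves. Bailouts and forced acquisitions can stop this process, but they usually put public money at risk. *Claims trading* is a remedy that uses only funds within the network. A distressed bank $v$ sells some of its claims to a buyer $w$. The proceeds allow $v$ to pay more of its debt. If the additional payments find their way back to $w$, then $v$ gains and nobody loses.

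Hoefer, Ventre and Wilhelmi [9] introduced this operation into the network model of Eisenberg and Noe [5]. In their model, the price of a trade is at most the external assets of $w$ and at most the face value of the claims sold. They show that choosing the best set of claims is weakly NP-hard. Their main theorem [9, Theorem 19] computes a trade whose price is at most $1+\varepsilon$ times the face value and which gives $v$ assets of at least $A^*-\delta$, where $A^*$ is the optimum. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

The trade found by this algorithm can be infeasible. It may ask $w$ to pay more for distressed claims than the debtors owe on them. Lowering the price to the face value is not a general remedy, because cycles of debt can amplify a small change in the price by an arbitrary factor. It is therefore natural to ask how well the optimum can be approximated by feasible trades. We show that the answer is determined by the way banks in default divide their assets.

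**Related Work.** Eisenberg and Noe [5] assume that a bank in default pays its creditors in proportion to their claims. More general monotone payment functions are studied in [2, 4]. Besting, Hoefer and Huth [3] compute maximal and minimal clearing states in polynomial time for all monotone piecewise-linear payment functions. Claims trades are closely related to debt swaps [6, 13], and this connection shows that no trade strictly improves both creditor and buyer [9].

Two later papers consider variants of claims trading. Hoefer, Huth and Wilhelmi [8] allow *fractions* of claims to be traded. They obtain polynomial-time algorithms for proportional payments, even with default costs. They also use the fact that proportional payments depend linearly on the assets of $v$ as long as the set of solvent banks is fixed. The authors of [3] optimize the trade of a single claim under minimal clearing. Neither paper addresses the NP-hard choice among indivisible claims. To our knowledge, the bicriteria FPTAS of [9] is the best previous result for this problem, and $\delta=0$ was achieved only for edge-ranking payments [9, Corollary 20].

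We use several ideas from [9]: the split network, the return network, the Knapsack formulation for a fixed asset level, and the encoding of Subset Sum by claims. Our other tools are the Markov chain tree theorem [1] and approximate counting of Knapsack solutions [7].

**Contribution.** We work in the setting of [9], with one creditor, one buyer, a price that can be chosen, maximal clearing and no default costs. A trade is *exact* if its price is at most the face value. Our algorithms for general payment functions assume an efficient clearing oracle. Unlike [9, Theorem 19], they also call it on networks with one auxiliary edge-ranking bank. Such an oracle exists for all piecewise-linear payment functions.

In Section 3, we show that one oracle call finds the optimal price for a fixed set of claims. In Section 4.1, we use this to obtain an FPTAS with exact trades for the *net transfer*, which is the price minus the payments that $w$ collects on the traded claims. This holds for all monotone payment functions.

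Our main result is in Section 4.2. For proportional payments, we compute an exact trade that gives every bank a $(1-\varepsilon)$-fraction of its optimal improvement, in time polynomial in the input size and $1/\varepsilon$. Thus, in the original Eisenberg–Noe model, the bicriteria FPTAS can be replaced by a proper one. More generally, the guarantee holds in time polynomial in the input size and $K/\varepsilon$, where $K$ measures the total distortion from proportional payments.

In Section 4.3, we show that proportionality is the exact boundary. Take any non-proportional payment function that can be evaluated exactly in polynomial time, and allow banks to use scaled copies of it. Then exact trades admit no $n^{1-\gamma}$-approximation unless $\mathsf P=\mathsf{NP}$. For edge-ranking payments, even a factor $2^{n^c}$ is out of reach for every constant $c$. Hence the relaxation of the price in [9] cannot be dropped in general.

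In Section 5, we show that the second error can be dropped for all monotone payment functions. With overpayment by a factor $1+\varepsilon$, we obtain assets of at least $A^*$. A randomized version of the algorithm is always correct and makes $O(m)$ oracle calls in expectation, regardless of $\varepsilon$ and of the numbers in the input. Two technical lemmas are proved in Appendix A.

## 2 Model and Preliminaries

A financial network $\mathcal F$ consists of a directed multigraph $(V,E)$ without loops on $n=|V|$ banks. An edge $e$ is a claim with debtor $\mathrm{de}(e)$, creditor $\mathrm{cr}(e)$ and liability $\ell_e\in\mathbb N_{>0}$. Bank $u$ has outgoing edges $E^+(u)$, incoming edges $E^-(u)$, external assets $a^x_u\in\mathbb N$ and total liabilities $L_u=\ell(E^+(u))$. Here and below, $\ell(C)=\sum_{e\in C}\ell_e$, and we use the same notation for other vectors. We write $x^+=\max\{x,0\}$.

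If $u$ has assets $b\ge0$, it pays $f_e(b)\in[0,\ell_e]$ on $e\in E^+(u)$. All payment functions are *monotone*. This means that each $f_e$ is non-decreasing and
$$\sum_{e\in E^+(u)}f_e(b)=\min\{b,L_u\}.$$
In particular, each $f_e$ is 1-Lipschitz.

**Clearing States.** For $z\in\mathbb R^V_{\ge0}$, let
$$\Phi(z)_u=a^x_u+\sum_{e\in E^-(u)}f_e(z_{\mathrm{de}(e)}).$$
This map is monotone and bounded. By Tarski's theorem [14], it has a greatest fixed point $a$, and every $z$ with $z\le\Phi(z)$ satisfies $z\le a$. We refer to this property as *maximality* and use it for other bounded monotone maps as well. The vector $a$ of total assets, together with the resulting payments, is the *clearing state*.

Summing over all banks gives the conservation law
$$\sum_{u\in V}\big(z_u-\Phi(z)_u\big)=\sum_{u\in V}(z_u-L_u)^+-\sum_{u\in V}a^x_u. \tag{1}$$

**Payment Functions.** Bank $u$ pays *proportionally* if $f_e(b)=\ell_e\min\{b/L_u,1\}$. It uses an *edge-ranking* function if it pays off its edges one at a time in a fixed order.

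A *clearing oracle* returns the clearing state of a network with rational data whose banks use payment functions of $\mathcal F$, except for at most one auxiliary edge-ranking bank. It is *efficient* if it returns exact rational values in polynomial time. For piecewise-linear payment functions given by rational breakpoints and slopes, the maximal clearing state can be computed in polynomial time [3]. This provides an efficient oracle and covers proportional and edge-ranking payments.

**Claims Trades.** Fix a creditor $v$ and a buyer $w\ne v$. The tradable claims are $D=E^-(v)\setminus E^+(w)$. Let $m=|D|\ge1$, and let $B=a^x_w$ be the budget of the buyer.

A *multi-trade of incoming edges*, or simply a *trade*, is a pair $(C,\rho)$ with $C\subseteq D$ and a price or *return* $\rho\in[0,B]$. It makes $w$ the creditor of all edges in $C$ and moves external assets $\rho$ from $w$ to $v$. We write $\Phi'$ and $a'$ for the map and the total assets after the trade.

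**Definition 1.** A trade $(C,\rho)$ is *exact* if $\rho\le\ell(C)$, and it is *$\varepsilon$-approximate* if $\rho\le(1+\varepsilon)\ell(C)$. It is *creditor-positive* if $a'_v>a_v$ and $a'_w\ge a_w$. The *improvement* of bank $u$ is $a'_u-a_u$.

In the terminology of [9], exact trades have haircut rates in $[0,1]$, and $\varepsilon$-approximate trades have haircut rates in $[0,1+\varepsilon]$. The goal is to find an exact creditor-positive trade that maximizes the improvement of $v$.

**Example 2.** Bank $u$ owes $N$ to $v$. Bank $v$ owes $N+1$ to $w$ and $Y$ to $r$, and $r$ owes $Y$ to $v$. Only $w$ has external assets, namely $N+1$. Before the trade, all payments are zero. Now $w$ buys the claim on $u$ for a return $\rho\le N+1$.

Suppose $v$ ranks $w$ before $r$. An exact trade has $\rho\le N$ and yields $a'_v=\rho$. The $(1/N)$-approximate trade with $\rho=N+1$ also saturates the cycle through $r$ and yields $a'_v=N+1+Y$. For large $Y$, lowering the return to the face value destroys almost the entire improvement.

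If $v$ pays proportionally, then $a'_v=\rho(N+1+Y)/(N+1)$. The same change of the return now costs only a $1/(N+1)$-fraction of the improvement. In all cases, $w$ recovers its return. ∎

**Properties of Claims Trades.** We rely on one structural result from previous work.

**Proposition 3** ([9, Proposition 3]). *In a network with monotone payment functions, no exact trade has both $a'_v>a_v$ and $a'_w>a_w$.*

For a *level* $A\ge a_v$, consider the map that agrees with $\Phi$ outside $\{v,w\}$ and has the constant values $A$ at $v$ and $a_w$ at $w$. Let $y(A)$ be its greatest fixed point. One oracle call computes $y(A)$, using the *split network* of [9]. There, each of $v$ and $w$ is split into a sink and a source, and the two sources have external assets $A$ and $a_w$. Define
$$p_e(A)=f_e\big(y_{\mathrm{de}(e)}(A)\big),\qquad t(A)=\Phi(y(A))_w-a_w,\qquad \lambda(A)=\sum_{u\in V}(y_u(A)-L_u)^+-\sum_{u\in V}a^x_u.$$
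Thus $t(A)$ is the additional money that reaches $w$, and $\lambda(A)$ is the additional money retained by other banks. Equation (1) for $z=y(A)$ reads
$$A=a^x_v+\sum_{e\in E^-(v)}p_e(A)+t(A)+\lambda(A). \tag{2}$$
For $C\subseteq D$, let $p_C(A)=\sum_{e\in C}p_e(A)$. Finally, define
$$\rho_C(A)=t(A)+p_C(A),\qquad I=\{A\ge a_v:\lambda(A)=0\}.$$

**Lemma 4.** *The vector $y(A)$ is non-decreasing in $A$, with $y(a_v)=a$ and $t(a_v)=\lambda(a_v)=0$. The functions $t$, $\lambda$ and $p_e$ for $e\in E^-(v)$ are non-decreasing and continuous. The set $I$ is a compact interval, and $t(A)>0$ for all $A\in I\setminus\{a_v\}$.*

*Proof.* Maximality shows that $y$ is non-decreasing and that $y(a_v)\ge a$. The latter gives $\Phi(y(a_v))_u\ge a_u=y_u(a_v)$ for $u\in\{v,w\}$. Hence $y(a_v)\le\Phi(y(a_v))$, and so $y(a_v)=a$. It follows that $t(a_v)=0$, and (1) gives $\lambda(a_v)=0$.

All terms on the right of (2) are non-decreasing in $A$, and their sum is $A$. Therefore each of them is 1-Lipschitz. Since $\lambda(A)\ge A-L_v-\sum_u a^x_u$, the set $I$ is a compact interval. If $t(A)=\lambda(A)=0$, then $y(A)$ is a fixed point of $\Phi$, so $A\le a_v$. ∎

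The next lemma is a version of the characterization in [9, Lemmas 12 and 17].

**Lemma 5.**

(a) *Let $(C,\rho)$ be an exact creditor-positive trade, and let $A=a'_v$. Then $A\in I$, $a'=y(A)$ and $\rho=\rho_C(A)$.*

(b) *If $A\in I\setminus\{a_v\}$ and $\rho_C(A)\le B$, then $(C,\rho_C(A))$ is a creditor-positive trade with $a'\ge y(A)$.*

*Proof.* For every trade $(C,\rho)$, the maps $\Phi'$ and $\Phi$ agree outside $\{v,w\}$. Moreover, (2) gives
$$\Phi'(y(A))_v=A-\lambda(A)+\rho-\rho_C(A),\qquad \Phi'(y(A))_w=a_w+\rho_C(A)-\rho. \tag{3}$$
Under the assumptions of (b), $y(A)$ is therefore a fixed point of $\Phi'$. This proves (b).

For (a), Proposition 3 gives $a'_w=a_w$, so $a'\le y(A)$ by maximality of $y(A)$. Then $\Phi'(y(A))_u\ge\Phi'(a')_u=y_u(A)$ for $u\in\{v,w\}$. Thus $y(A)\le\Phi'(y(A))$, and maximality of $a'$ yields $a'=y(A)$. Now (3) implies $\rho=\rho_C(A)$ and $\lambda(A)=0$. ∎

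We define
$$A^*=\max\big\{A\in I:\ \rho_C(A)\le\min\{B,\ell(C)\}\text{ for some }C\subseteq D\big\}.$$
The maximum exists by Lemma 4. Let $C^*$ be a set that attains it, and let $t^*=t(A^*)$. Then
$$t^*+p_{C^*}(A^*)\le\min\{B,\ell(C^*)\}. \tag{4}$$
By Lemma 5, an exact creditor-positive trade exists if and only if $A^*>a_v$, or equivalently $t^*>0$. In this case, $y_u(A^*)-a_u$ is the largest improvement of $u$ in any such trade, simultaneously for all banks $u$.

## 3 Trading a Fixed Set of Claims

Fix $C\subseteq D$ and an upper bound $R\ge p_C(a_v)$ on the return. The highest level that can be reached is
$$\Lambda(C,R)=\max\{A\in I:\rho_C(A)\le R\}.$$
We abbreviate $\Lambda(C)=\Lambda(C,\min\{B,\ell(C)\})$. This is defined whenever $p_C(a_v)\le B$, and it satisfies $\Lambda(C)\le A^*$. To compute these values, we use a variant of the return network of [9] that leaves all original payment functions unchanged.

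**Lemma 6.** *One oracle call computes $\Lambda=\Lambda(C,R)$, the vector $y(\Lambda)$ and the payments $p_e(\Lambda)$.*

*Proof.* Add a bank $w_{\mathrm{in}}$ with external assets $B$, and redirect the edges in $E^-(w)\cup C$ to it. Bank $w$ keeps its outgoing edges and gets external assets $a_w$. Bank $w_{\mathrm{in}}$ first pays an edge of liability $a_w$ to a new sink, and then an edge of liability $R$ to $v$. Edges of liability zero are omitted.

The assets of $w_{\mathrm{in}}$ and of the sink are monotone functions of the other assets. After eliminating them, the fixed points of this network are those of a monotone map $\Psi$. It agrees with $\Phi$ outside $\{v,w\}$ and has $\Psi(z)_w=a_w$ and
$$\Psi(z)_v=\Phi(z)_v-P(z)+\min\big\{R,(\Phi(z)_w+P(z)-a_w)^+\big\},\qquad P(z)=\sum_{e\in C}f_e(z_{\mathrm{de}(e)}).$$
By (2), every $A\ge a_v$ satisfies
$$\Psi(y(A))_v=A-\lambda(A)-(\rho_C(A)-R)^+.$$
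Hence $y(\Lambda)$ is a fixed point of $\Psi$, while $\Psi(y(A))_v<A$ for all $A>\Lambda$.

Let $z\ge y(\Lambda)$ be the greatest fixed point of $\Psi$, and let $A=z_v$. Maximality of $y(A)$ gives $z\le y(A)$, so $\Psi(y(A))_v\ge\Psi(z)_v=A$. Therefore $A=\Lambda$ and $z=y(\Lambda)$. ∎

A set that cannot finance level $A$ may still finance a lower level. The next lemma quantifies this in terms of $t$.

**Lemma 7.** *Let $A\in I$ and $0\le\tau\le t(A)$. If $\tau+p_C(A)\le\min\{B,\ell(C)\}$, then $\Lambda(C)$ is defined and $t(\Lambda(C))\ge\tau$.*

*Proof.* By continuity, there is $A'\in[a_v,A]$ with $t(A')=\tau$. Then $A'\in I$ and $\rho_C(A')\le\tau+p_C(A)$. Thus $\Lambda(C)$ is defined and is at least $A'$. ∎

Let $t_1$ be the maximum of $t(\Lambda(\{e\}))$ over all $e\in D$ with $p_e(a_v)\le B$. If there is no such edge, let $t_1=0$. This value can be computed with at most $m$ oracle calls.

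**Corollary 8.** *We have $t^*/m\le t_1\le t^*$. In particular, an exact creditor-positive trade exists if and only if $t_1>0$.*

*Proof.* The upper bound follows from $\Lambda(\{e\})\le A^*$. If $t^*>0$, then by (4) some $e\in C^*$ has $\ell_e-p_e(A^*)\ge t^*/m$. This edge also satisfies $t^*/m+p_e(A^*)\le B$. Apply Lemma 7 with $C=\{e\}$, $A=A^*$ and $\tau=t^*/m$. ∎

## 4 Exact Multi-Trades

We now choose the set of claims as well. By Corollary 8, we can test whether an exact creditor-positive trade exists.

### 4.1 Maximizing the Net Transfer

The *net transfer* of a trade is its return minus the post-trade payments on the traded claims. It is the liquidity that $v$ receives beyond what the claims pay out. By Lemma 5, an exact creditor-positive trade has net transfer $t(a'_v)$, so the optimal net transfer is $t^*$. Example 2 shows that the level can drop sharply when the return is lowered. Lemma 7 shows that the net transfer cannot. We therefore search over net transfers.

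**Theorem 9.** *Consider a network with monotone payment functions and an efficient clearing oracle, and let $\eta\in(0,1)$. If an exact creditor-positive trade exists, then one with net transfer at least $(1-\eta)t^*$ can be computed in time polynomial in the size of $\mathcal F$ and $1/\eta$.*

*Proof.* We test a value $\tau\ge0$ as follows. If $\tau>B$, the test fails. Otherwise, compute $A=\Lambda(\emptyset,\tau)$. Consider the Knapsack instance with item set $D$, weights $p_e(A)$, values $\ell_e-p_e(A)$ and capacity $B-\tau$. The standard FPTAS [10] finds a set $C_\tau$ that respects the capacity and has at least $1-\eta/2$ times the optimal value. Since $p_{C_\tau}(a_v)\le B$, we can compute $\Lambda(C_\tau)$. The test succeeds if
$$t(\Lambda(C_\tau))\ge(1-\eta/2)\tau.$$

We claim that the test succeeds for every $\tau<t^*$. In this case $\tau<B$ by (4), and Lemma 4 gives $t(A)=\tau$ and $A<A^*$. By (4) and monotonicity, $C^*$ has weight at most $B-t^*\le B-\tau$ and value at least $t^*>\tau$. Hence
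$$p_{C_\tau}(A)\le B-\tau\qquad\text{and}\qquad \ell(C_\tau)-p_{C_\tau}(A)\ge(1-\eta/2)\tau.$$
Lemma 7, applied with $(1-\eta/2)\tau$ in place of $\tau$, proves the claim.

Let $\tau_i=i\eta t_1/2$ for $i=0,\dots,J$, where $J=\lceil2m/\eta\rceil$. The test succeeds for $\tau_0$, and $\tau_J\ge t^*$ by Corollary 8. We run binary search with the invariant that the test succeeds at the lower end and that the upper end is at least $t^*$. A successful midpoint becomes the lower end. An unsuccessful midpoint becomes the upper end, which preserves the invariant by the claim.

The search ends with a successful value $\tau\ge t^*-\eta t_1/2\ge(1-\eta/2)t^*$. For $C=C_\tau$ we obtain
$$t(\Lambda(C))\ge(1-\eta/2)^2t^*\ge(1-\eta)t^*>0.$$
The trade $(C,\rho_C(\Lambda(C)))$ is exact. By Lemma 5, it is creditor-positive and has net transfer at least $t(\Lambda(C))$. The search performs $O(\log J)$ tests, each with at most two oracle calls and one call to the Knapsack FPTAS. ∎

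### 4.2 Proportional and Nearly Proportional Payments

To pass from the net transfer to the improvement, we bound how much the amplification by cycles can vary between levels.

**Definition 10** (Distortion). For $e\in E^+(u)$, let $\sigma^-_e$ and $\sigma^+_e$ be the infimum and supremum of the slopes
$$\frac{f_e(b')-f_e(b)}{b'-b},\qquad 0\le b<b'\le L_u.$$
The *distortion* of $u$ is $\kappa_u=\max_{e\in E^+(u)}\sigma^+_e/\sigma^-_e\in[1,\infty]$, with $\kappa_u=1$ if $E^+(u)=\emptyset$. The *total distortion* of the network is $\prod_{u\in V}\kappa_u$.

A bank has distortion 1 if and only if it pays proportionally. The total distortion is polynomially bounded, for example, if $O(\log n)$ banks have constant distortion and all others pay proportionally. The same holds if every bank has distortion $1+O(\log n/n)$.

**Theorem 11.** *Consider a network with an efficient clearing oracle and a given finite upper bound $K$ on its total distortion. Suppose an exact creditor-positive trade exists. Then, for every $\varepsilon\in(0,1)$, an exact creditor-positive trade with*
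$$a'_u-a_u\ge(1-\varepsilon)\big(y_u(A^*)-a_u\big)\qquad\text{for all }u\in V$$
*can be computed in time polynomial in the size of $\mathcal F$ and $K/\varepsilon$. In particular, $a'_v-a_v\ge(1-\varepsilon)(A^*-a_v)$.*

The proof rests on the following lemma.

**Lemma 12.** *Suppose the total distortion is at most $K<\infty$ and $I\ne\{a_v\}$. Then there are numbers $\theta_u\ge0$ such that, for all $u\in V$ and all $A_1<A_2$ in $I$,*
$$\frac{\theta_u}{K}\big(t(A_2)-t(A_1)\big)\ \le\ y_u(A_2)-y_u(A_1)\ \le\ K\theta_u\big(t(A_2)-t(A_1)\big).$$

*Proof.* Let $S\subseteq V\setminus\{w\}$ consist of $v$ and all banks reachable from $v$ by a path that avoids $w$. No edge leads from $S$ to $\bar S=V\setminus(S\cup\{w\})$. Let $z$ agree with $y(A_2)$ on $\bar S$ and with $y(A_1)$ elsewhere. Then $z_u\le\Phi(z)_u$ for all $u\notin\{v,w\}$, so $z\le y(A_1)$ by maximality. Thus $y_u$ is constant for every $u\notin S$, and we set $\theta_u=0$ for these banks.

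Write $\Delta_u=y_u(A_2)-y_u(A_1)$ for $u\in S$, and $\Delta_w=t(A_2)-t(A_1)$. Since $\lambda(A_1)=\lambda(A_2)$, none of the non-decreasing terms $(y_u(A)-L_u)^+$ changes between the two levels. For $u\in S$, the inequality $\Delta_u>0$ therefore implies $y_u(A_2)\le L_u$. As the distortion is finite, the payment on every outgoing edge of $u$ then increases strictly. Starting from $\Delta_v>0$, induction along paths gives $\Delta_u>0$ for all $u\in S$.

For $u\in S$ and $e\in E^+(u)$, let
$$\sigma_e=\frac{p_e(A_2)-p_e(A_1)}{\Delta_u}\in[\sigma^-_e,\kappa_u\sigma^-_e].$$
These numbers sum to 1 over $E^+(u)$. Let $H$ be the multigraph on $S\cup\{w\}$ that contains all outgoing edges of banks in $S$ and one new edge from $w$ to $v$. For the new edge, set $\sigma_e=\sigma^-_e=1$. Then $\sigma$ defines a Markov chain on $H$, and $\Delta$ is an invariant measure of it. The balance equation follows from (2) at $v$, from the definition of $t$ at $w$, and from the fixed-point equations at all other banks.

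The graph $H$ does not depend on $A_1$ and $A_2$, and it is weakly connected. For the choice $A_1=a_v$, Lemma 4 gives $\Delta_w>0$, so $H$ carries a circulation that is positive on every edge. Hence $H$ is strongly connected.

The Markov chain tree theorem [1] states that every invariant measure of a finite irreducible chain is proportional to $(Q_u(\sigma))_u$. Here $Q_u(\sigma)$ is the sum, over all spanning trees directed towards $u$, of the product of the transition probabilities on the tree. Since $\Delta\ne0$, we obtain
$$\Delta_u=\frac{Q_u(\sigma)}{Q_w(\sigma)}\,\Delta_w\qquad\text{for all }u\in S.$$
Each tree contains at most one outgoing edge of each bank, so
$$0<Q_u(\sigma^-)\le Q_u(\sigma)\le K\,Q_u(\sigma^-)\qquad\text{for all }u\in S\cup\{w\}.$$
The lemma follows with $\theta_u=Q_u(\sigma^-)/Q_w(\sigma^-)$ for $u\in S$. ∎

*Proof of Theorem 11.* Apply Theorem 9 with $\eta=\varepsilon/K^2$. By Lemma 5, the resulting trade has $a'=y(A)$ for some $A\le A^*$ with $t(A)\ge(1-\eta)t^*$. If $A=A^*$, we are done. Otherwise, apply Lemma 12 to the pairs $(A,A^*)$ and $(a_v,A^*)$. For every bank $u$, this gives
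$$y_u(A^*)-y_u(A)\ \le\ K\theta_u\eta t^*\ =\ \varepsilon\,\frac{\theta_ut^*}{K}\ \le\ \varepsilon\big(y_u(A^*)-a_u\big).$$
Rearranging proves the theorem. ∎

**Corollary 13.** *For proportional payments, there is an FPTAS for maximizing the improvement of $v$ over exact creditor-positive trades. Its guarantee holds for all banks simultaneously. It needs only two clearing computations and $O(\log(2m/\varepsilon))$ calls to a Knapsack FPTAS.*

*Proof.* Theorem 11 applies with $K=1$. It remains to reduce the number of clearing computations. Compute the states at levels $a_v$ and $\Lambda(\emptyset,B)$. If these levels coincide, then $A^*=a_v$.

Otherwise, Lemma 12 gives $y_u(A)-a_u=\theta_ut(A)$ on $I$. The case $u=v$ shows that $t$ is affine on $I$, and hence so is $y$. The payments are affine too, because a bank whose assets change on $I$ never has more than $L_u$. Every value $\Lambda(C,R)$ used by the algorithm has $R\le B$, so it lies between the two computed levels. It can therefore be found by linear interpolation. ∎

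The problem is NP-hard even if every bank has at most one outgoing edge [9, Theorem 15 and its proof]. Such banks pay proportionally. Hence Corollary 13 cannot be improved to an optimal polynomial-time algorithm unless $\mathsf P=\mathsf{NP}$.

### 4.3 Non-Proportional Payments

Let $f=(f_e)_e$ be the payment function of a single bank with fixed liabilities $(\ell_e)_e$. We call $f$ *efficiently computable* if it maps rationals to rationals and can be evaluated in polynomial time. A *scaled copy* of $f$ with factor $N>0$ has liabilities $N\ell_e$ and pays $Nf_e(b/N)$. In an *$f$-network*, every bank either has at most one outgoing edge or uses a scaled copy of $f$.

An *$\alpha$-approximation algorithm* returns an exact creditor-positive trade that improves $v$ by at least $(A^*-a_v)/\alpha$, whenever $A^*>a_v$.

**Theorem 14.** *Unless $\mathsf P=\mathsf{NP}$, the following statements hold.*

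(a) *Let $f$ be non-proportional and efficiently computable, and let $\gamma\in(0,1)$ be a constant. There is no polynomial-time $n^{1-\gamma}$-approximation algorithm for $f$-networks.*

(b) *Let $c\in\mathbb N$ be a constant. There is no polynomial-time $2^{n^c}$-approximation algorithm for edge-ranking payments. This holds even if one bank has two outgoing edges and every other bank has at most one.*

The idea is to compose copies of $f$ until they behave like the threshold in Example 2. A *chain* is a sequence of banks $g_1,\dots,g_k$ without external assets, each with one distinguished outgoing edge. For $i<k$, the distinguished edge of $g_i$ is the only incoming edge of $g_{i+1}$. Let $\Gamma(A)$ be the payment on the distinguished edge of $g_k$ when $g_1$ receives $A$. The function $\Gamma$ is continuous and non-decreasing, and $\Gamma(0)=0$. The following lemma is proved in Appendix A.

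**Lemma 15.** *Let $f$ be non-proportional and efficiently computable. There are constants $\omega,\beta\in(0,1)$ with the following property. For every $k\ge1$, one can construct in time polynomial in $k$ a chain of $k$ rationally scaled copies of $f$ and a rational $Y>0$ such that*

1. *if $g_1$ receives at most $Y$, then no bank of the chain receives more than its total liabilities, and*
2. *$\Gamma(Y)>0$ and $\Gamma((1-\omega)Y)\ge(1-\beta^k)\Gamma(Y)$.*

*Proof of Theorem 14.* We reduce from Subset Sum. An instance consists of positive integers $x_1,\dots,x_h$ and a positive target $T$. Let $M=\sum_ix_i+3T+1$. We first prove (a), using an integer parameter $q\ge1$ that is fixed below.

**Construction.** Take the chain of Lemma 15 with $k=O(q\log M)$ large enough that $\beta^k<M^{-(q+1)}$. For $j=1,\dots,q+1$, let
$$A_j=\max\big\{A\in[0,Y]:\Gamma(A)\le(1-TM^{-j})\Gamma(Y)\big\}.$$
These values are used only in the analysis. By continuity, the defining inequality is tight at $A_j$. By the choice of $k$,
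$$0\le A_1\le A_2\le\dots\le A_{q+1}<(1-\omega)Y. \tag{5}$$

For each $j\le q$, we build a network $\mathcal F_j$ with unit $U=\Gamma(Y)M^{-j}$.

- For $i=1,\dots,h$, bank $u_i$ has external assets $x_iU$ and one edge $e_i$ to $v$ of liability $2x_iU$.
- The buyer $w$ has external assets $B=2TU$ and no outgoing edges.
- The creditor $v$ has external assets $\Gamma(Y)-MU\ge0$ and one edge to $g_1$ of liability $Y$.
- The distinguished edge of $g_k$ leads to $w$. All non-distinguished edges of the chain lead to a bank $r$.
- Bank $r$ has external assets $(2T+1)U$ and one edge to $v$ of liability $Y+(2T+1)U$.

This is an $f$-network with $n=k+h+3$ banks. Multiplying all data by a common denominator makes them integers of polynomial length and scales all clearing states by the same factor. We argue with the unscaled values.

**Clearing State.** The external assets of all banks other than $w$ sum to $Z=\Gamma(Y)-TU$. Every cycle contains $v$, so the assets $A$ of $v$ determine all other assets. Bank $v$ pays $\bar A=\min\{A,Y\}$. The chain passes $\Gamma(\bar A)$ to $w$ and the rest to $r$. Bank $r$ and the banks $u_i$ pay everything they have. Thus the external assets and incoming payments of $v$ sum to
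$$Z+\bar A-\Gamma(\bar A).$$
As $Z<\Gamma(Y)$, this equals $A$ if and only if $A\le Y$ and $\Gamma(A)=Z$. Consequently, $a_v=A_j$ and $t(A)=\Gamma(\bar A)-Z$. Equation (2) gives $\lambda(A)=A-\bar A$, so $I=[A_j,Y]$.

**Trades.** The payment from $r$ to $v$ exceeds $B$ at every level. By Lemma 5, this edge belongs to no exact creditor-positive trade. For $C\subseteq\{e_1,\dots,e_h\}$, write $x(C)=\sum_{e_i\in C}x_i$. For $A\in I$, the condition $\rho_C(A)\le\min\{B,\ell(C)\}$ reads
$$\Gamma(A)-Z+x(C)U\le2U\min\{T,x(C)\}.$$
This is equivalent to
$$\Gamma(A)\le\Gamma(Y)-|T-x(C)|\,U. \tag{6}$$

If $x(C)=T$, then (6) holds for $A=Y$. By (5), the optimal improvement is then $Y-A_j>\omega Y$. If $x(C)\ne T$, then (6) implies
$$\Gamma(A)\le(1-M^{-j})\Gamma(Y)\le(1-TM^{-(j+1)})\Gamma(Y).$$
In this case $A\le A_{j+1}$, and the improvement is at most $A_{j+1}-A_j$.

**Inapproximability.** By (5), some $j\le q$ satisfies $A_{j+1}-A_j<Y/q$. Suppose the Subset Sum instance has a solution. On this network $\mathcal F_j$, an algorithm with ratio at most $\omega q$ returns a trade with improvement larger than $Y/q$. Its set $C$ must satisfy $x(C)=T$. We can thus decide Subset Sum by running the algorithm on $\mathcal F_1,\dots,\mathcal F_q$ and checking the returned sets.

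Let $\nu$ be the encoding length of the Subset Sum instance, and set $q=\nu^{\lceil1/\gamma\rceil}$. Then $n=O(q\nu)$, so $n^{1-\gamma}=O(q\nu^{-\gamma})$. This is at most $\omega q$ for all sufficiently large $\nu$, which proves (a).

For (b), use the network $\mathcal F_1$ with a chain that consists of one edge-ranking bank. Let $n=h+4$ and $Y=2^{n^c}+1$. The bank first pays its distinguished edge of liability 1, and then a second edge of liability $Y$. Then $\Gamma(A)=\min\{A,1\}$ and $A_1\le A_2<1$. The derivation of (6) is unchanged. A set with $x(C)=T$ allows an improvement larger than $2^{n^c}$, while every other set allows an improvement smaller than 1. ∎

Corollary 13 and Theorem 14 together give a dichotomy.

**Corollary 16.** *Let $f$ be an efficiently computable monotone payment function, and assume $\mathsf P\ne\mathsf{NP}$. If $f$ is proportional, then maximizing the improvement of $v$ over exact creditor-positive trades in $f$-networks admits an FPTAS. Otherwise, it admits no polynomial-time $n^{1-\gamma}$-approximation for any constant $\gamma\in(0,1)$.*

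## 5 Approximate Multi-Trades

By Theorem 14, an approximation scheme for the improvement under general monotone payments cannot be restricted to exact trades unless $\mathsf P=\mathsf{NP}$. We now show that relaxing the price is enough, and no loss in the objective is needed.

**Theorem 17.** *Consider a network with monotone payment functions and an efficient clearing oracle, and let $\varepsilon\in(0,1]$. Suppose an exact creditor-positive trade exists. Then an $\varepsilon$-approximate creditor-positive trade with $a'\ge y(A^*)$ can be computed*

(a) *deterministically, in time polynomial in the size of $\mathcal F$ and $1/\varepsilon$, and*

(b) *by a Las Vegas algorithm that uses, in expectation, $O(m)$ oracle calls and a number of arithmetic operations polynomial in $n$, $|E|$ and $1/\varepsilon$.*

The algorithm of [9] rounds the residuals $\ell_e-p_e(A)$ separately at each level, so its test is not monotone in $A$. We round the liabilities once. This gives a monotone problem, which we solve optimally.

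**The Rounded Problem.** We are given $D'\subseteq D$, a rational step size $s>0$, and integers $k_e\ge0$ for $e\in D'$ with sum $W$. For $C\subseteq D'$, let
$$R(C)=\min\{B,\ s\cdot k(C)\}.$$
We call $C$ a *witness* for $A\in I$ if $\rho_C(A)\le R(C)$. The empty set is a witness for $a_v$. By Lemma 4, the levels that have a witness form an interval $[a_v,\hat A]$.

Given the payments at level $A$, the standard dynamic program finds a set of minimum weight $p_C(A)$ for each value of $k(C)$. It uses $O(m(W+1))$ operations. Thus we can find a witness for $A$ if one exists. We can also test whether the family
$$\mathcal S(A)=\{C\subseteq D':\rho_C(A)<R(C)\}$$
is empty. The next lemma, proved in Appendix A, allows us to sample from this family.

**Lemma 18.** *Given $t(A)$ and the payments at level $A$, and assuming $\mathcal S(A)\ne\emptyset$, one can draw a random member of $\mathcal S(A)$ such that each member has probability at most $4/|\mathcal S(A)|$. This needs no oracle calls, and the expected number of arithmetic operations is polynomial in $m$ and $W$.*

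**Lemma 19.** *Given an efficient clearing oracle, the level $\hat A$ and a witness for it can be computed deterministically in time polynomial in the input size and $W$. They can also be computed by a Las Vegas algorithm that uses, in expectation, $O(m)$ oracle calls and a number of arithmetic operations polynomial in $n$, $|E|$ and $W$.*

*Proof.* Write $\Lambda_R(C)=\Lambda(C,R(C))$ whenever this is defined. Then $\hat A$ is the largest of these values.

**Deterministic Search.** By Lemma 6, each $\Lambda_R(C)$ is an output of the efficient oracle on an input of polynomial length. Hence its denominator is at most $2^b$ for a polynomially bounded $b$. Two distinct values of this form differ by at least $2^{-2b}$.

We can test whether $A\le\hat A$ by computing $y(A)$, checking $\lambda(A)=0$ and running the dynamic program. Binary search on $[a_v,L_v+\sum_ua^x_u]$ finds a level $A>\hat A-2^{-2b}$ with a witness $C$. Since $A\le\Lambda_R(C)\le\hat A$, we have $\Lambda_R(C)=\hat A$.

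**Randomized Search.** We use random pivots in an implicitly given set, as in randomized selection (see, e.g., [12]). Start with $A=a_v$ and the witness $\emptyset$. While $\mathcal S(A)\ne\emptyset$, draw $C\in\mathcal S(A)$ by Lemma 18 and replace $A$ by $\Lambda_R(C)\ge A$. The set $C$ is a witness for the new level. If it still satisfies $\rho_C(A)<R(C)$, then $A=\max I$ by continuity. In this case $A=\hat A$, and we stop.

Once $A=\max I$, there is at most one more iteration. Consider an iteration that draws $C$ and reaches a level $\Lambda_R(C)<\max I$. Every $C'\in\mathcal S(A)$ with $\Lambda_R(C')\le\Lambda_R(C)$ satisfies $\rho_{C'}(\Lambda_R(C'))=R(C')$ by continuity. So all these sets leave the family, and by monotonicity no set enters it.

Order the family by $\Lambda_R$. Its first $\lfloor|\mathcal S(A)|/8\rfloor$ members have total probability at most $1/2$. With probability at least $1/2$, an iteration therefore reaches $\max I$ or removes more than one eighth of the family. The family initially has at most $2^m$ members, so the expected number of iterations is $O(m)$.

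It remains to handle the case that the loop ends with $\mathcal S(A)=\emptyset$. We may still have $A<\hat A$, because $\rho_C$ can be constant on an interval. Suppose $A<\hat A$, and let $\hat C$ be a witness for $\hat A$. Then $\hat C\ne\emptyset$, since $t(\hat A)>0=R(\emptyset)$. Moreover,
$$R(\hat C)\le\rho_{\hat C}(A)\le\rho_{\hat C}(\hat A)\le R(\hat C).$$
So $t$ and all $p_e$ with $e\in\hat C$ are constant on $[A,\hat A]$.

For $e\in D'$, let $A_e=\Lambda(\{e\},\rho_{\{e\}}(A))$. This is the largest level in $I$ up to which both $t$ and $p_e$ keep their values at $A$. Hence $\min_{e\in\hat C}A_e\ge\hat A$. The set $\hat C$ is also a witness for this minimum, so the minimum equals $\hat A$.

Thus in every case $\hat A\in\{A\}\cup\{A_e:e\in D'\}$. We compute these levels with at most $m$ further oracle calls and return the largest one that has a witness. ∎

*Proof of Theorem 17.* Compute $t_1>0$ as in Corollary 8, and set
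$$D'=\{e\in D:\varepsilon\ell_e<mt_1\},\qquad s=\frac{\varepsilon t_1}{m},\qquad k_e=\left\lfloor\frac{(1+\varepsilon)\ell_e}{s}\right\rfloor.$$
Then $W\le2m^3/\varepsilon^2$, and $R(C)\le\min\{B,(1+\varepsilon)\ell(C)\}$ for all $C\subseteq D'$.

Compute $\hat A$ and a witness by Lemma 19. In addition, compute $\Lambda(\{e\},\min\{B,(1+\varepsilon)\ell_e\})$ for every $e\in D$ with $p_e(a_v)\le B$. Let $A$ be the largest of all these levels, and let $C$ be the corresponding set. We show that $A\ge A^*$.

First suppose that $C^*$ contains an edge $e\notin D'$. Then $t^*\le mt_1\le\varepsilon\ell_e$. Together with (4), this gives
$$\rho_{\{e\}}(A^*)=t^*+p_e(A^*)\le\min\{B,(1+\varepsilon)\ell_e\}.$$
So the single claim $e$ reaches level $A^*$.

Now suppose that $C^*\subseteq D'$. Since $\ell(C^*)\ge t^*\ge t_1$,
$$s\cdot k(C^*)\ge(1+\varepsilon)\ell(C^*)-ms=\ell(C^*)+\varepsilon\big(\ell(C^*)-t_1\big)\ge\ell(C^*).$$
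By (4), $C^*$ is a witness for $A^*$, and hence $\hat A\ge A^*$.

The trade $(C,\rho_C(A))$ is $\varepsilon$-approximate. By Lemma 5(b), it is creditor-positive with $a'\ge y(A)\ge y(A^*)$. The bounds on time and oracle calls follow from Lemma 19. ∎

Without rounding, the same algorithm shows that the hardness in Theorem 14 requires a large budget.

**Corollary 20.** *Consider a network with monotone payment functions and an efficient clearing oracle. If an exact creditor-positive trade exists, then an optimal one can be computed in time polynomial in the size of $\mathcal F$ and $B$.*

*Proof.* Apply Lemma 19 with $D'=D$, $s=1$ and $k_e=\min\{\ell_e,B\}$. Then $W\le mB$ and $R(C)=\min\{B,\ell(C)\}$, so $\hat A=A^*$. ∎

## A Missing Proofs

*Proof of Lemma 15.* Let $L$ be the total liabilities of $f$. For every $b\in(0,L]$, the shares $f_e(b)/b$ sum to 1. Since $f$ is not proportional, there are an edge $e$ and a value $b_0\in(0,L)$ with
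$$f_e(b_0)/b_0>\ell_e/L=f_e(L)/L.$$
We distinguish this edge and write $F=f_e$.

The function $F(b)/b$ is Lipschitz on $[b_0,L]$, and its value at $L$ is smaller than its value at $b_0$. Hence it has a negative derivative at some $x\in(b_0,L)$. At this point, $F$ is differentiable and $xF'(x)<F(x)$. Choose rationals $0<c<x<c'<L$ so close to $x$ that
$$\mu=\frac{F(c')-F(c)}{c'-c}\qquad\text{satisfies}\qquad\mu c'<F(c).$$
In particular, $F(c)>0$. Choose a rational $\beta\in(0,1)$ and an integer $P_0\ge1$ with $\mu c'(1+1/P_0)\le\beta F(c)$. Set $\omega=(c'-c)/(c'P_0)\in(0,1)$. All these constants depend only on $f$.

We claim that, for every rational $\xi\in(0,\omega]$, we can find in polynomial time a rational $b\in[c,c']$ with
$$F((1-\xi)b)\ge(1-\beta\xi)F(b). \tag{7}$$
Divide $[c,c']$ into $P=\lfloor(c'-c)/(\xi c')\rfloor\ge P_0$ pieces of equal length $d$. Then $\xi c'\le d\le\xi c'(1+1/P_0)$. If $F$ has average slope at most $\mu$ on a run of consecutive pieces, and we split the run into two nearly equal parts, then the same holds for one of the parts. So $O(\log(2P))$ evaluations of $F$ find a piece $[b-d,b]$ with $F(b)-F(b-d)\le\mu d$. Since $(1-\xi)b\ge b-d$,
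$$F(b)-F((1-\xi)b)\le\mu d\le\beta\xi F(c)\le\beta\xi F(b).$$
This proves (7).

For $i=1,\dots,k$, let $b_i$ satisfy (7) for $\xi_i=\omega\beta^{i-1}$. Let $g_i$ use the copy of $f$ scaled by $N_i$, where
$$N_1=1,\qquad N_{i+1}=N_iF(b_i)/b_{i+1}.$$
Set $Y=b_1$. All these numbers have length polynomial in $k$.

If $g_1$ receives $Y$, then by induction $g_i$ receives $N_ib_i\le N_iL$ and pays $N_iF(b_i)>0$ on its distinguished edge. By monotonicity, this gives the first property, and it also shows $\Gamma(Y)>0$.

If $g_1$ receives $(1-\omega)Y$, then induction with (7) shows that $g_i$ receives at least $(1-\xi_i)N_ib_i$ and passes on at least $(1-\beta\xi_i)N_iF(b_i)$. For $i=k$, we obtain
$$\Gamma((1-\omega)Y)\ge(1-\omega\beta^k)\Gamma(Y)\ge(1-\beta^k)\Gamma(Y),$$
which is the second property. ∎

*Proof of Lemma 18.* We combine approximate counting in the style of [7] with the reduction from sampling to counting in [11]. Number the edges of $D'$ as $e_1,\dots,e_{m'}$, where $m'\le m$. Let $\mathcal M_{i,j}$ be the multiset of weights $p_C(A)$ of all sets $C\subseteq\{e_1,\dots,e_i\}$ with $k(C)=j$. Let $N_{i,j}(x)$ be the number of its entries smaller than $x$. Then
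$$|\mathcal S(A)|=\sum_{j=0}^{W}N_{m',j}\big(\min\{B,sj\}-t(A)\big). \tag{8}$$
The multiset $\mathcal M_{i,j}$ is the union of $\mathcal M_{i-1,j}$ and a copy of $\mathcal M_{i-1,j-k_{e_i}}$ shifted by $p_{e_i}(A)$.

We follow this recursion, but compress the multiset after each union. Let $\zeta=1/(2m^2)$. Sort the entries in non-decreasing order, with ranks starting at 1. For each integer $g\ge0$, replace all entries with rank in $[(1+\zeta)^g,(1+\zeta)^{g+1})$ by the smallest of them. There are at most $2^m$ entries, so $O(m/\zeta)$ distinct values remain. We store them with their multiplicities, so the whole table needs a number of operations polynomial in $m$ and $W$.

For every threshold $x$, a compression does not decrease the number of entries below $x$, and it increases this number by a factor of at most $1+\zeta$. The counts $\tilde N_{i,j}$ in the compressed multisets therefore satisfy
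$$N_{i,j}(x)\le\tilde N_{i,j}(x)\le(1+\zeta)^mN_{i,j}(x)\le(1+1/m)N_{i,j}(x).$$

To sample, first choose the value $j=k(C)$ with probability proportional to the estimate of the $j$-th term in (8). Then decide on $e_{m'},\dots,e_1$ in this order. The number of valid completions of each option has the form $N_{i,j'}(x)$. We choose the option with probability proportional to $\tilde N_{i,j'}(x)$.

An option without a valid completion has probability zero, so the result lies in $\mathcal S(A)$. Each of the at most $m+1$ decisions has at most $1+1/m$ times the probability it would have under uniform sampling. Hence every set is drawn with probability at most
$$\frac{(1+1/m)^{m+1}}{|\mathcal S(A)|}\le\frac{4}{|\mathcal S(A)|},$$
as claimed. ∎
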